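\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Scal}{\operatorname{Scal}}
\newcommand{\lla}{\langle\!\langle}
\newcommand{\rra}{\rangle\!\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Geodesics of Generalized Sasaki Metrics on Tangent Bundles of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper derives the geodesic equations of the generalized Sasaki metric in closed form, for tangent bundles of every order and all positive weights. Explicit equations were previously available up to order three. The metric is shown to be complete exactly when the base is complete, and to have scalar curvature bounded below exactly when the base is flat. All closed geodesics are horizontal. The equations are then shown to contain symbolic dynamics in every order greater than one. Over any non-flat base, geodesics realize every finite sequence of sufficiently large oscillation counts whose successive ratios obey an explicit bound. Over a complete, non-flat, locally symmetric base, such as the rotation group with a bi-invariant metric, they realize all such bi-infinite sequences, and a reduced system has positive topological entropy.
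\end{abstract}

\section{Introduction}

A mechanical system whose actuators have dynamics of their own obeys a differential equation of order greater than two, and each further actuator stage raises the order again. Its state is then a $k$-jet of a curve in the configuration manifold $M$, that is, a point of the higher-order tangent bundle $T^{(k)}M$. Comparing such states requires a metric on $T^{(k)}M$, and working with that metric requires its geodesics. For $k=1$ both are classical \cite{Sasaki58,Dombrowski}: along a geodesic of the Sasaki metric, the fiber variable is an affine function of time in a parallel frame.

Camarinha and Goodman \cite{CG1} used iterated covariant derivatives to define a generalized Sasaki metric on $T^{(2)}M$, and derived its geodesic equations. In \cite{CG2} they extended the construction to all orders by means of connection towers, and related the geodesics of these metrics to those of $M$. There the Lie brackets of lifted vector fields are computed order by order, and explicit geodesic equations are obtained for $k=2$ and $k=3$.

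In this work, we obtain the geodesic equations for all orders and all weights from a single formula (Theorem~\ref{thm:geo}). The idea is to transport every object to the initial point of a representative curve and to compare Taylor coefficients. This is a finite-order version of the calculus of the Cartan development on path spaces \cite{Driver,CM}. We then characterize completeness, prove that closed geodesics are horizontal, and compute the scalar curvature. The last computation extends the rigidity theorems of Kowalski \cite{Kowalski} and of Musso and Tricerri \cite{MT} from $TM$ to every order.

We next ask how the solutions behave, and find a sharp difference between $k=1$ and $k\ge2$. For $k\ge2$, one and the same quartic oscillator appears as a scaling limit of the geodesic equations near every point where $M$ is curved. It is an exact subsystem when $M$ is locally symmetric and non-flat. We construct symbolic dynamics for this oscillator and transfer it to geodesics (Theorem~\ref{thm:chaos}), on finite time intervals in general and for all time in the complete locally symmetric case. Nonintegrability is known for a related class of systems, namely sub-Riemannian geodesic flows on certain Carnot groups \cite{MSS,LS}, but those results are not used here. The paper ends with the specialization to $\SO(3)$.

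\section{Connection Maps and Geodesics}

\subsection{The Geometry of Higher-Order Tangent Bundles}

Let $(M,\langle\cdot,\cdot\rangle)$ be a connected smooth Riemannian manifold with Levi--Civita connection $\nabla$ and curvature $\cR(\xi,\eta)=[\nabla_\xi,\nabla_\eta]-\nabla_{[\xi,\eta]}$. We first recall the setting of \cite{CG1,CG2}.

For $k\ge1$, a point of $T^{(k)}M$ is the $k$-jet $[c]$ at $\sigma=0$ of a curve $c(\sigma)$. Put
\[
q=c(0),\qquad v_j=\frac1{j!}\nabla_\sigma^{j-1}c'(0),\quad 1\le j\le k .
\]
In a chart, $v_j$ equals $c^{(j)}(0)/j!$ plus a function of the lower derivatives. Hence $[c]\mapsto(q,v_1,\dots,v_k)$ identifies $T^{(k)}M$ with the Whitney sum of $k$ copies of $TM$.

A family $\gamma(t,\sigma)$ is \emph{adapted} to $X\in TT^{(k)}M$ if $X$ is the velocity of $t\mapsto[\gamma(t,\cdot)]$ at $t=0$. We write
\[
X_\alpha=K_\alpha(X):=\frac1{\alpha!}\nabla_\sigma^\alpha\partial_t\gamma\big|_{(0,0)},\qquad 0\le\alpha\le k .
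\]
Thus $K_0$ is the differential of the projection to $M$, and $(K_1,\dots,K_k)$ is the connection map. In a chart, $X_\alpha$ equals $\partial_\sigma^\alpha\partial_t\gamma/\alpha!$ plus a linear combination of the $\partial_\sigma^\beta\partial_t\gamma$, $\beta<\alpha$, with coefficients depending only on $[c]$. So $X\mapsto(X_0,\dots,X_k)$ is a well-defined isomorphism of each tangent space onto $(T_qM)^{k+1}$. We say that $X$ has \emph{degree} $\alpha$ if $X_\beta=0$ for $\beta\ne\alpha$. Vectors of degree $0$ are called \emph{horizontal}.

Given weights $w_0=1$ and $w_1,\dots,w_k>0$, the generalized Sasaki metric is
\begin{equation}\label{eq:metric}
\lla X,W\rra=\sum_{\alpha=0}^k w_\alpha\langle X_\alpha,W_\alpha\rangle .
\end{equation}
For $k=2$ and $w_\alpha=\varepsilon_\alpha^{-2}$, this is the weighted metric of \cite{CG1}.

Curvature will enter through its Taylor coefficients along $c$,
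\[
\cR_m:=\frac1{m!}\nabla_\sigma^m(\cR\circ c)(0),\qquad 0\le m\le k .
\]
Each $\cR_m$ has the algebraic symmetries of $\cR_0=\cR$. The corresponding coefficients of any tensor field $B$ satisfy $mB_m=\sum_{j=1}^m j\,(\nabla B)_{m-j}(v_j)$, by the chain rule. Iterating gives, for $m\ge1$,
\begin{equation}\label{eq:Rm}
\cR_m=\sum_{j_1+\dots+j_l=m}\Big(\prod_{i=1}^l\frac{j_i}{j_1+\dots+j_i}\Big)\nabla^l_{v_{j_1},\dots,v_{j_l}}\cR ,
\end{equation}
where the sum is over all $l\ge1$ and all $j_1,\dots,j_l\ge1$. For example, $\cR_1=\nabla_{v_1}\cR$ and $\cR_2=\nabla_{v_2}\cR+\frac12\nabla^2_{v_1,v_1}\cR$.

\subsection{Geodesic Equations in Arbitrary Order}

In the sums below, $j\ge1$ and $m,\beta\ge0$. For $1\le l\le k$, define skew-symmetric endomorphisms of $T_qM$ by
\[
A_l(X):=\frac1l\sum_{m+j+\beta=l}j\,\cR_m(v_j,X_\beta).
\]
Let $D$ be the linear connection on the manifold $T^{(k)}M$ given by $(D_tW)_\alpha=\nabla_tW_\alpha$, for vector fields $W$ along curves. It preserves the metric \eqref{eq:metric}, but has a torsion tensor $\cT$.

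\begin{lemma}\label{lem:structure}
Let $1\le\mu\le k$. The velocity $X=\dot\Gamma$ of any curve $\Gamma=(q,v_1,\dots,v_k)$ satisfies $X_0=\dot q$ and
\begin{equation}\label{eq:kin}
\nabla_tv_\mu=X_\mu-\frac1\mu\sum_{i=1}^{\mu-1}i\,A_{\mu-i}(X)v_i .
\end{equation}
The torsion of $D$ is given by $\cT(X,W)_0=0$ and
\begin{equation}\label{eq:torsion}
\cT(X,W)_\mu=\sum_{l=1}^{\mu}\big(A_l(W)X_{\mu-l}-A_l(X)W_{\mu-l}\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Any smooth map $\Gamma(s,t)$ into $T^{(k)}M$ is locally of the form $[\gamma(s,t,\cdot)]$, for instance with $\gamma$ polynomial in $\sigma$ in a chart. Put $X=\partial_t\Gamma$ and $W=\partial_s\Gamma$. Let $\Pi$ be parallel transport along the $\sigma$-curves, starting from $\sigma=0$, and set
\[
z=\Pi^{-1}\partial_\sigma\gamma,\quad \bar X=\Pi^{-1}\partial_t\gamma,\quad \bar W=\Pi^{-1}\partial_s\gamma,
\]
and $\bar\cR=\Pi^*\cR$. Since $\Pi$ turns $\nabla_\sigma$ into $\partial_\sigma$,
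\begin{align*}
z&=\textstyle\sum_{j\le k} jv_j\sigma^{j-1}+O(\sigma^k),\\
\bar X&=\textstyle\sum_{\beta\le k} X_\beta\sigma^\beta+O(\sigma^{k+1}),\\
\bar\cR&=\textstyle\sum_{m\le k}\cR_m\sigma^m+O(\sigma^{k+1}),
\end{align*}
and likewise for $\bar W$.

Define the endomorphism $A^t$ by $\Pi^{-1}\nabla_t(\Pi e)=\nabla_te+A^te$, for vector fields $e$ along $\gamma(s,t,0)$. It vanishes at $\sigma=0$. From $\nabla_\sigma(\Pi e)=0$ we get
\[
\nabla_\sigma\nabla_t(\Pi e)=\cR(\partial_\sigma\gamma,\partial_t\gamma)\Pi e,
\]
that is, $\partial_\sigma A^t=\bar\cR(z,\bar X)$. Therefore
\[
A^t=\textstyle\sum_{l=1}^kA_l(X)\sigma^l+O(\sigma^{k+1}).
\]
The analogous endomorphism $A^s$ has coefficients $A_l(W)$.

The symmetry relations $\nabla_t\partial_\sigma\gamma=\nabla_\sigma\partial_t\gamma$ and $\nabla_t\partial_s\gamma=\nabla_s\partial_t\gamma$ now read
\begin{align*}
\nabla_tz+A^tz&=\partial_\sigma\bar X,\\
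\nabla_t\bar W-\nabla_s\bar X&=A^s\bar X-A^t\bar W .
\end{align*}
The coefficient of $\sigma^{\mu-1}$ in the first identity gives \eqref{eq:kin}. Since $\cT(X,W)=D_tW-D_sX$, the coefficients of $\sigma^0$ and $\sigma^\mu$ in the second give the torsion.
\end{IEEEproof}

\begin{theorem}\label{thm:geo}
For every $k\ge1$ and all positive weights, the Levi--Civita connection of \eqref{eq:metric} is $D+S$, where
\begin{equation}\label{eq:S}
\begin{split}
2\lla S_XW,Z\rra={}&-\lla\cT(X,W),Z\rra+\lla\cT(W,Z),X\rra\\
&-\lla\cT(Z,X),W\rra .
\end{split}
\end{equation}
Let $\Gamma=(q,v_1,\dots,v_k)$ be a curve, with $X_0=\dot q$ and $X_1,\dots,X_k$ determined by \eqref{eq:kin}. Then $\Gamma$ is a geodesic if and only if, for $\alpha=0,\dots,k$,
\begin{equation}\label{eq:geo}
\begin{split}
w_\alpha\nabla_tX_\alpha+\sum j\,w_\mu\bigg(&\frac{\cR_m(v_j,X_\beta)X_\mu}{\mu-\alpha}\\
&+\frac{\cR_m(X_\beta,X_\mu)v_j}{\mu-\beta}\bigg)=0,
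\end{split}
\end{equation}
where the sum is over all $j\ge1$ and $m,\beta\ge0$ such that $\mu:=\alpha+\beta+j+m\le k$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:S}, $S_X$ is skew-symmetric and $S_XW-S_WX=-\cT(X,W)$. So $D+S$ is metric and torsion-free. Moreover, $\lla S_XX,W\rra=\lla\cT(X,W),X\rra$. Hence $\Gamma$ is a geodesic if and only if
\[
\lla D_tX,W\rra+\lla\cT(X,W),X\rra=0\quad\text{for all }W.
\]
Take $W$ of degree $\alpha$. The first term is $w_\alpha\langle\nabla_tX_\alpha,W_\alpha\rangle$. By \eqref{eq:torsion}, the second is
\begin{align*}
\sum j\,w_\mu\bigg(&\frac{\langle\cR_m(v_j,W_\alpha)X_\beta,X_\mu\rangle}{\mu-\beta}\\
&-\frac{\langle\cR_m(v_j,X_\beta)W_\alpha,X_\mu\rangle}{\mu-\alpha}\bigg),
\end{align*}
with the stated range of summation. By pair symmetry, the first numerator equals $\langle\cR_m(X_\beta,X_\mu)v_j,W_\alpha\rangle$. By skew-symmetry, the second equals $-\langle\cR_m(v_j,X_\beta)X_\mu,W_\alpha\rangle$. As $W_\alpha$ is arbitrary, \eqref{eq:geo} follows.
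\end{IEEEproof}

In low orders, \eqref{eq:geo} simplifies by the Bianchi identity $\cR_m(\xi,\eta)\zeta+\cR_m(\eta,\zeta)\xi=\cR_m(\xi,\zeta)\eta$. Write $v=v_1$, $y=v_2$, $V=X_1$ and $Y=X_2$. For $k=1$ we recover Sasaki's equations $\nabla_t\dot q+w_1\cR(v,V)\dot q=0$ and $\nabla_t^2v=0$. For $k=2$ we obtain
\begin{gather}
\nabla_tv=V,\quad \nabla_ty=Y-\tfrac12\cR(v,\dot q)v,\quad\nabla_tY=0,\label{eq:two-a}\\
w_1\nabla_tV+\tfrac{w_2}2\big(\cR(v,Y)\dot q+\cR(v,\dot q)Y\big)=0,\label{eq:two-b}
\end{gather}
and
\begin{equation}\label{eq:two-c}
\begin{split}
&\nabla_t\dot q+\tfrac{w_2}2\big(\cR(V,Y)v+\cR(v,Y)V\big)\\
&\quad=-\big(w_1\cR(v,V)+w_2\cR(y,Y)\big)\dot q\\
&\qquad-\tfrac{w_2}2(\nabla_v\cR)(v,Y)\dot q .
\end{split}
\end{equation}
With unit weights this is \cite[Thm.~2.2]{CG1}, up to two misprints there: the terms $(\nabla_v\cR)(v,Y)v$ and $\cR(v,Y)v$ should both end in $\dot q$, as homogeneity in the velocity also requires.

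\begin{remark}\label{rem:lift}
Every term of the sum in \eqref{eq:geo} contains a factor $X_\mu$ with $\mu>\alpha$. This has two consequences of the kind studied in \cite{CG1,CG2}, for which no novelty is claimed.
\begin{enumerate}
\item Horizontal geodesics project to geodesics of $M$.
\item For $l<k$, every geodesic of $T^{(l)}M$, with weights $w_1,\dots,w_l$, lifts to a geodesic of $T^{(k)}M$ on the same interval. Indeed, set $X_{l+1}=\dots=X_k=0$ and solve \eqref{eq:kin} for $v_{l+1},\dots,v_k$ in turn. Each step is a quadrature, because the right side of \eqref{eq:kin} involves only those $v_i$ with $i<\mu$.
\end{enumerate}
\end{remark}

\subsection{Completeness and Rigidity}

\begin{theorem}\label{thm:global}
Let $k\ge1$, with arbitrary positive weights.
\begin{enumerate}
\item $T^{(k)}M$ is complete if and only if $M$ is complete.
\item Along every geodesic,
\begin{equation}\label{eq:virial}
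\frac d{dt}\sum_{\alpha=1}^k\alpha w_\alpha\langle v_\alpha,X_\alpha\rangle=\sum_{\alpha=1}^k\alpha w_\alpha\|X_\alpha\|^2 .
\end{equation}
\item A geodesic defined on $\R$ along which all $\|v_j\|$ are bounded is horizontal. In particular, closed geodesics are horizontal.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Let $M$ be complete, and consider a geodesic on a bounded interval. Its speed is constant, so the $X_\alpha$ are bounded and $q$ stays in a compact set. By \eqref{eq:Rm}, \eqref{eq:kin} and induction on $\mu$, each $\nabla_tv_\mu$ is bounded, and hence so is each $v_\mu$. The geodesic thus stays in a compact set, and can be extended. Conversely, \eqref{eq:kin} shows that $M$ is isometric to the closed submanifold $v_1=\dots=v_k=0$, which inherits completeness.

2) The flow $[c]\mapsto[c(e^s\,\cdot)]$ multiplies $X_\alpha$ by $e^{\alpha s}$. Its generator $C$ corresponds to the field $\sigma c'(\sigma)$ along $c$, so $C_0=0$ and $C_\alpha=\alpha v_\alpha$. Along a geodesic, the derivative of $I:=\lla C,\dot\Gamma\rra$ is half the Lie derivative of the metric along $C$, evaluated on $(\dot\Gamma,\dot\Gamma)$. This is \eqref{eq:virial}.

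3) By \eqref{eq:virial} and the Cauchy--Schwarz inequality, $\dot I\ge\epsilon I^2$ for some $\epsilon>0$. If $I$ were nonzero somewhere, it would blow up in finite forward or backward time. So $I\equiv0$, and \eqref{eq:virial} gives $X_1=\dots=X_k=0$.
\end{IEEEproof}

Choose an orthonormal basis $(E_A)$ of a tangent space of $T^{(k)}M$ in which each vector has a degree. Write $\cT_{ABC}=\lla\cT(E_A,E_B),E_C\rra$ and $\|\cT\|^2=\sum_{A,B,C}\cT_{ABC}^2$.

\begin{theorem}\label{thm:scal}
The scalar curvature of \eqref{eq:metric} is
\[
\Scal=\Scal_M-\tfrac14\|\cT\|^2 .
\]
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:torsion}, $\cT_{ABC}=0$ unless the degree of $E_C$ exceeds those of both $E_A$ and $E_B$. In particular $\cT_{ABA}=0$, so the vector field $\sum_AS_{E_A}E_A$ vanishes identically. Also, at most one of $\cT_{ABC}$, $\cT_{BCA}$, $\cT_{CAB}$ is nonzero.

The curvature of $D+S$ is
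\[
\cR^D(X,W)+(D_XS)_W-(D_WS)_X+S_{\cT(X,W)}+[S_X,S_W].
\]
Put $X=E_A$ and $W=E_B$, apply this to $E_B$, pair with $E_A$, and sum. Since $\cR^D(X,W)$ acts on each component by $\cR(X_0,W_0)$, the first term gives $\Scal_M$. Each of the two derivative terms gives the $D$-divergence of $\sum_AS_{E_A}E_A$, which is zero. With $S_{ABC}=\lla S_{E_A}E_B,E_C\rra$, the last two terms give
\[
\sum\cT_{ABC}S_{CBA}+\sum S_{ABC}S_{BAC}.
\]
Insert \eqref{eq:S}. All mixed products vanish, so these sums equal $-\frac12\|\cT\|^2$ and $\frac14(-1+1+1)\|\cT\|^2$, respectively.
\end{IEEEproof}

\begin{corollary}\label{cor:rigid}
For every $k\ge1$ and all positive weights, the following are equivalent: $M$ is flat; $T^{(k)}M$ is flat; $T^{(k)}M$ is Einstein; $T^{(k)}M$ is locally symmetric; the scalar curvature of $T^{(k)}M$ is bounded below.
\end{corollary}

\begin{IEEEproof}
If $M$ is flat, then $\cT=0$ and $\cR^D=0$, so all the conditions hold. Each of the three middle conditions makes $\Scal$ constant. Finally, \eqref{eq:torsion} gives $\cT(X,W)_1=\cR(X_0,W_0)v_1$. For an orthonormal basis $(e_i)$ of $T_qM$, it follows that
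\[
\Scal\le\Scal_M-\frac{w_1}4\sum_{i,j}\|\cR(e_i,e_j)v_1\|^2 .
\]
If $\cR\ne0$ at $q$, the right side is unbounded below as a function of $v_1$.
\end{IEEEproof}

\section{Symbolic Dynamics of Geodesics}

Suppose for a moment that $M$ is locally symmetric, and identify the tangent spaces along $q$ by parallel transport. Then $\cR$ is constant. For $k=1$, so is $\cR(v,V)$, and $\dot q$ solves a linear equation with constant coefficients (compare \cite{Nagy}). For $k=2$, the field $y$ acts on the other variables only through $y\wedge Y$. So \eqref{eq:two-a}--\eqref{eq:two-c} induce an autonomous polynomial system for
\[
(\dot q,\;v,\;V,\;y\wedge Y,\;Y),
\]
which we call the \emph{reduced system}. For $k>2$, the same system governs the geodesics with $X_3=\dots=X_k=0$.

To describe the motion on an arbitrary $M$, we count oscillations. Let $(N_i)$ be a finite or bi-infinite sequence of positive integers. A pair of real functions $(a,b)$ has \emph{itinerary} $(N_i)$ if there are consecutive zeros $t_i<t_{i+1}$ of $a$, at which $b\ne0$, such that $b$ has exactly $N_i$ zeros in $(t_i,t_{i+1})$. All these zeros of $a$ and $b$ are required to be simple. A geodesic of $T^{(k)}M$ has itinerary $(N_i)$ if the pair $(\langle v_1,e_1\rangle,\langle v_1,e_2\rangle)$ does, for some parallel orthonormal fields $e_1,e_2$ along $q$.

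If $k=1$ or $M$ is flat, then $\nabla_t^2v_1=0$, and no geodesic has an itinerary. The next theorem covers all the remaining cases.

\begin{theorem}\label{thm:chaos}
For each $\Lambda$ with $1<\Lambda<(1+\sqrt2)^4$, there is an integer $N_*$, depending only on $\Lambda$, with the following property. Call a sequence of integers \emph{admissible} if all $N_i\ge N_*$ and all ratios $N_{i+1}/N_i$ lie in $[\Lambda^{-1},\Lambda]$. Let $k\ge2$, let the weights be arbitrary, and let $M$ be non-flat.
\begin{enumerate}
\item Every finite admissible sequence is the itinerary of a geodesic of $T^{(k)}M$.
\item If $M$ is complete and locally symmetric, the same holds for every bi-infinite admissible sequence. Moreover, the reduced system has a compact invariant set with positive topological entropy.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

\subsection{A Quartic Oscillator}

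Consider the system
\begin{equation}\label{eq:model}
\ddot a=-ab^2,\qquad \ddot b=-(a^2+2b^2)b,
\end{equation}
always on the energy level
\begin{equation}\label{eq:energy}
\dot a^2+\dot b^2+a^2b^2+b^4=1 .
\end{equation}
Its solutions have bounded speed, so they exist for all time. The potential has a channel along $b=0$, like the well-studied potential $a^2b^2$, for which the adiabatic description of motion in a channel is standard \cite{MWR}. We combine a rigorous version of that description with two other known ideas: coding long excursions by large integers, as in the Sitnikov problem \cite{Moser}, and composing a strong twist with a linear scattering map, as for saddle-center loops \cite{Lerman}.

Linearizing at the solution $(a,b)=(t,0)$ gives $\ddot\chi+t^2\chi=0$ for the variation of $b$. For $t\ge0$, this equation has the Bessel function solutions
\[
\chi_1=\sqrt{\tfrac{\pi t}2}\,J_{-1/4}\big(\tfrac{t^2}2\big),\qquad
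\chi_2=\sqrt{\tfrac{\pi t}2}\,J_{1/4}\big(\tfrac{t^2}2\big).
\]
Their initial data $(\chi,\dot\chi)(0)$ are $(1/c_1,0)$ and $(0,1/c_2)$, with $c_1,c_2>0$. We use the coordinates
\[
x=(x_1,x_2)=(c_1b,c_2\dot b)=|x|(\sin\psi,\cos\psi)
\]
and the positive definite forms
\[
Q_\pm(x)=x_1^2\pm\sqrt2\,x_1x_2+x_2^2 .
\]
If $x\ne0$ at one time, then $x\neq0$ at all times. In that case the zeros of $b$ are simple. They are the times at which $\psi\in\pi\Z$, and $\dot\psi>0$ at those times.

\begin{lemma}\label{lem:return}
For small $x\ne0$, take the solution with initial value $x$, $a(0)=0$ and $\dot a(0)>0$. Then $a$ has a first positive zero $t_*(x)$, and it is simple. Let $f(x)$ be the value of $(c_1b,c_2\dot b)$ at $t_*$, and let $\Theta(x)$ be the increment of $\psi$ on $[0,t_*]$. The functions $t_*,f,\Theta$ are continuous, and as $x\to0$,
\[
\frac{Q_-(f(x))}{Q_+(x)}\to1,\qquad Q_+(x)^2\,\Theta(x)\to\frac23 .
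\]
\end{lemma}

\begin{IEEEproof}
Where $a>0$, put $P=(\dot b^2+a^2b^2)/(2a)$. Fix a large number $L$. The symbol $o(1)$ refers to $x\to0$ with $L$ fixed.

\emph{Step 1: entering the channel.} Let $\chi=x_1\chi_1+x_2\chi_2$, and define the positive definite form
\[
Q_L(x)=\big(\dot\chi(L)^2+L^2\chi(L)^2\big)/(2L).
\]
As $z\to\infty$, the pair $\sqrt{\pi z/2}\,(J_\nu(z),J_\nu'(z))$ differs by $O(1/z)$ from $(\cos\theta,-\sin\theta)$, where $\theta=z-\nu\pi/2-\pi/4$ \cite[\S10.17]{NIST}. Hence the two vectors $(t\chi_i,\dot\chi_i)/\sqrt{2t}$ have lengths tending to $1$ and inner product tending to $\cos(\pi/4)$. Therefore $Q_L/Q_+\to1$ uniformly as $L\to\infty$.

By smooth dependence on initial data, $a-t$ and $b-\chi$ are of order $|x|^2$ in $C^1([0,L+1])$. So $a$ first reaches $L$ at a time $t'=L+o(1)$, and
\[
\dot a(t')=1+o(1),\qquad P(t')=Q_L(x)(1+o(1)).
\]

\emph{Step 2: the excursion.} Consider the maximal interval starting at $t'$ on which $a\ge L$, and let $t''\le\infty$ be its right endpoint. In this step, integrals are over that interval and all $O$-constants are absolute. Write $(ab,\dot b)=r(\sin\phi,\cos\phi)$. By \eqref{eq:energy}, we have $r\le1$, $|\dot a|\le1$, $P\le1/(2a)$, and
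\begin{equation}\label{eq:energyP}
1-\dot a^2=2aP\,(1+O(a^{-4})).
\end{equation}
Direct differentiation gives
\begin{align*}
\dot\phi&=a+\frac{\dot a}{2a}\sin2\phi+\frac{2r^2}{a^3}\sin^4\phi=a+O(a^{-1}),\\
\dot P/P&=-\frac{\dot a}a\cos2\phi-\frac{4r^2}{a^3}\sin^3\phi\cos\phi,\\
\ddot a&=-P+P\cos2\phi .
\end{align*}
To cancel the terms in $\cos2\phi$, set
\[
G=\log P+\frac{\dot a}{2a^2}\sin2\phi,\qquad U=\dot a-\frac P{2a}\sin2\phi .
\]
These differ from $\log P$ and $\dot a$ by $O(L^{-2})$, and satisfy
\[
\dot G=O(a^{-3}),\qquad \dot U=-P\,(1+O(a^{-2})).
\]
For large $L$ we have $|U|\le2$ and $\dot U\le-P/2$, so $\int P\,dt\le8$.

By \eqref{eq:energyP}, $1\le|\dot a|+4aP$. Since $a$ is concave, it has at most two intervals of monotonicity. Thus
\[
\int\frac{dt}{a^3}\le\int\frac{|\dot a|}{a^3}\,dt+\frac4{L^2}\int P\,dt\le\frac{33}{L^2}.
\]
Integrating $\dot G$ now shows that
\begin{equation}\label{eq:adiabatic}
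P=P(t')(1+O(L^{-2}))
\end{equation}
throughout the interval. Together with $\int P\,dt\le8$, this forces $t''<\infty$. At $t''$ we have $a=L$ and $\dot a\le0$, so \eqref{eq:energyP} gives $\dot a(t'')=-1+o(1)$.

Combining \eqref{eq:energyP} and \eqref{eq:adiabatic} with the formulas for $\dot\phi$ and $\dot U$, we find
\[
2P(t')^2\dot\phi=-\big(1-U^2+O(L^{-2})\big)\dot U .
\]
The function $U$ is decreasing, and $\int_{-1}^1(1-U^2)\,dU=4/3$. Hence
\begin{equation}\label{eq:phase}
P(t')^2\big(\phi(t'')-\phi(t')\big)=\tfrac23+O(L^{-2})+o(1).
\end{equation}
The angles $\phi$ and $\psi$ always lie in the same quadrant, so their increments differ by at most $\pi$.

\emph{Step 3: leaving the channel.} As $x\to0$, the state $(a,\dot a,b,\dot b)$ at $t''$ tends to $(L,-1,0,0)$. By continuous dependence, $a$ then decreases to a simple zero at $t_*=t''+L+o(1)$, and $f(x)\to0$. Simplicity of the zeros at $0$ and $t_*$ gives the continuity assertions. Step 1, applied to the reversed solution $(a,b)(t_*-t)$, yields
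\[
P(t'')=Q_L\big(f_1(x),-f_2(x)\big)(1+o(1)).
\]
Note that $Q_+(f_1,-f_2)=Q_-(f)$. On $[0,t']$ and $[t'',t_*]$ we have $a^2+2b^2\le L^2+2$, so the increment of $\psi$ there is bounded in terms of $L$. Both limits now follow from \eqref{eq:adiabatic} and \eqref{eq:phase}, by letting first $x\to0$ and then $L\to\infty$.
\end{IEEEproof}

We will use the Poincar\'e--Miranda theorem \cite{Kulpa}: a continuous map from a box in $\R^d$ to $\R^d$ has a zero if, for each $i$, its $i$th component is positive on one face of the $i$th pair of opposite faces and negative on the other.

\begin{lemma}\label{lem:coding}
For $1<\Lambda<(1+\sqrt2)^4$, there is $N_*$ such that every bi-infinite admissible sequence is the itinerary of a solution of \eqref{eq:model}--\eqref{eq:energy}. The flow of this system has a compact invariant set with positive topological entropy.
\end{lemma}

\begin{IEEEproof}
Choose $\delta>0$ with
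\begin{equation}\label{eq:delta}
3\delta+\tfrac12\log\Lambda<2\log(1+\sqrt2).
\end{equation}
For $(h,\psi)\in[-\delta,\delta]\times[\frac\pi4,\frac{3\pi}4]$, let $x_N(h,\psi)$ be the point with angle $\psi$ at which $Q_+=e^h(3\pi N/2)^{-1/2}$. By Lemma~\ref{lem:return}, $\Theta/(\pi N)\to e^{-2h}$ at these points, uniformly as $N\to\infty$. Choose $N_*$ so that, for $N\ge N_*$, that lemma applies to all these points and gives
\begin{gather*}
\big|\log Q_-(f(x))-\log Q_+(x)\big|<\delta,\\
\Theta>\pi(N+1)\ \text{ if }h=-\delta,\\
\Theta<\pi(N-1)\ \text{ if }h=\delta .
\end{gather*}
Given an admissible sequence, put $x^i=x_{N_i}(h_i,\psi_i)$ and
\begin{align*}
\mathcal E_i&=\psi_i+\Theta(x^i)-\psi_{i+1}-\pi N_i,\\
\mathcal F_i&=\log Q_-(x^{i+1})-\log Q_-(f(x^i)).
\end{align*}
Then $\mathcal E_i>0$ when $h_i=-\delta$, and $\mathcal E_i<0$ when $h_i=\delta$. The function $\mathcal F_i$ differs from $\log(Q_-/Q_+)(x^{i+1})$ by at most $3\delta+\frac12\log\Lambda$. The ratio $Q_-/Q_+$ equals $(1+\sqrt2)^{-2}$ at the angle $\pi/4$, and $(1+\sqrt2)^2$ at the angle $3\pi/4$. By \eqref{eq:delta}, $\mathcal F_i<0$ when $\psi_{i+1}=\pi/4$, and $\mathcal F_i>0$ when $\psi_{i+1}=3\pi/4$.

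Apply the Poincar\'e--Miranda theorem in the variables $h_i,\psi_{i+1}$ with $|i|\le p$, keeping the others fixed. This solves $\mathcal E_i=\mathcal F_i=0$ for $|i|\le p$. Letting $p\to\infty$ and passing to a diagonal subsequence solves these equations for all $i\in\Z$.

The equations imply $f(x^i)=(-1)^{N_i}x^{i+1}$. The system is invariant under $a\mapsto-a$ and $b\mapsto-b$, and \eqref{eq:energy} determines $|\dot a|$ from $x$ when $a=0$. So, after suitable reflections, the arcs starting at the points $x^i$ join into one solution. On the $i$th arc, before reflection, $\psi$ runs from $\psi_i$ to $\psi_{i+1}+\pi N_i$. Thus $b$ has exactly $N_i$ zeros there.

For the entropy, fix $N\ge N_*$ with $(N+1)/N\le\Lambda$. The sequences $(N_i,h_i,\psi_i)_{i\in\Z}$ with $N_i\in\{N,N+1\}$ that solve all the equations form a compact shift-invariant set. The initial states of their zeroth arcs, together with all reflections, therefore form a compact subset of $\{a=0\}$ on which the return map is a homeomorphism. Counting zeros of $b$ is a continuous semiconjugacy from this map onto the full shift on two symbols. The return time is continuous and positive, so the orbits through this subset form a compact invariant set. By the variational principle and Abramov's formula \cite{Abramov}, which divides the entropy of an invariant measure of the return map by its mean return time, the flow there has entropy at least $\log2/\max t_*>0$.
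\end{IEEEproof}

\subsection{From the Oscillator to Geodesics}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:chaos}]
Take $N_*$ from Lemma~\ref{lem:coding}. By Remark~\ref{rem:lift}, we may assume $k=2$.

Choose $q_0\in M$ at which $\cR\ne0$. Let $e_1,e_2\in T_{q_0}M$ be an orthonormal pair whose sectional curvature $\kappa$ has maximal absolute value, so that $\kappa\ne0$. Tilting either vector toward a vector $e$ orthogonal to both, and using maximality, gives
\[
\langle\cR(e_1,e_2)e_2,e\rangle=\langle\cR(e_1,e_2)e_1,e\rangle=0 .
\]
Hence, for $\xi,\eta,\zeta$ in the plane spanned by $e_1,e_2$,
\[
\cR(\xi,\eta)\zeta=-\kappa\det(\xi,\eta)\,\zeta^\perp ,
\]
where $\perp$ is the rotation of that plane with $e_1^\perp=e_2$.

We first solve \eqref{eq:two-a}--\eqref{eq:two-c} in $T_{q_0}M$, with $\cR$ frozen at $q_0$ and the term in $\nabla\cR$ omitted. Given a solution $(a,b)$ of \eqref{eq:model}, put $\omega=\sqrt{w_1}$ and
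\begin{equation}\label{eq:ansatz}
\begin{gathered}
v=ae_1+be_2,\qquad V=\dot v,\qquad \dot q=-\omega b\,v^\perp,\\
Y=\frac{2\omega}{w_2\kappa}e_1,\qquad y=y_1e_1+\frac{\kappa\omega}2(a\dot b-b\dot a)e_2 .
\end{gathered}
\end{equation}
For $\zeta$ in the plane, we then have
\[
\tfrac{w_2}2\cR(v,Y)\zeta=\omega b\,\zeta^\perp,\qquad \cR(v,\dot q)\zeta=\kappa\omega b\|v\|^2\zeta^\perp .
\]
Equation \eqref{eq:two-b} becomes $\ddot v+b^2v+b\|v\|^2e_2=0$, which is \eqref{eq:model}. The $e_2$-component of the equation for $y$ is
\[
\tfrac d{dt}(a\dot b-b\dot a)=-ab\|v\|^2,
\]
which follows from \eqref{eq:model}. Its $e_1$-component defines $y_1$ by a quadrature. The left side of \eqref{eq:two-c} is the derivative of $\dot q+\frac{w_2}2\cR(v,Y)v$, and this vector is zero. The right side vanishes because $w_1\det(v,V)+w_2\det(y,Y)=0$. So \eqref{eq:ansatz} solves the frozen system.

Suppose that $M$ is complete and locally symmetric. Then the frozen system is the true system, written in a parallel frame. The geodesic with the initial data of \eqref{eq:ansatz} exists for all time by Theorem~\ref{thm:global}, and its components are given by \eqref{eq:ansatz} by uniqueness. Since $y\wedge Y$ does not involve $y_1$, \eqref{eq:ansatz} also embeds the flow of \eqref{eq:model}--\eqref{eq:energy} in the reduced system. Lemma~\ref{lem:coding} now proves 2).

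For general $M$, regard \eqref{eq:two-a}--\eqref{eq:two-c} as equations for a parallel orthonormal frame along $q$, initially extending $e_1,e_2$, and for the components of the fields in that frame. Keep $Y$ as in \eqref{eq:ansatz}. For $\rho>0$, substitute
\[
v=\rho\tilde v,\quad V=\rho^2\tilde V,\quad \dot q=\rho^2\tilde X,\quad y=tY+\rho^3\tilde y,
\]
and use the time $\tilde t=\rho t$. The equations change as follows.
\begin{itemize}
\item The velocity of the frame is $\rho$ times the horizontal lift of $\tilde X$ to the frame bundle.
\item Equation \eqref{eq:two-a} becomes $d\tilde v/d\tilde t=\tilde V$ and $d\tilde y/d\tilde t=-\frac12\cR(\tilde v,\tilde X)\tilde v$.
\item After division by $\rho^3$, equation \eqref{eq:two-b} and the left side of \eqref{eq:two-c} keep their form. The three terms on the right side of \eqref{eq:two-c} acquire the factors $\rho^2$, $\rho^2$ and $\rho$.
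\end{itemize}
This system extends smoothly to $\rho=0$. There the frame is constant, and the fields $v,V,\dot q$ of \eqref{eq:ansatz} provide a solution $\tilde v,\tilde V,\tilde X$, with $\tilde y$ found by a quadrature.

Extend a given finite admissible sequence by repeating its first and last terms, and take $(a,b)$ from Lemma~\ref{lem:coding}. Fix a compact interval whose interior contains the part of the solution that realizes the finite sequence. For small $\rho>0$, the solution of the rescaled system with the same initial data exists on this interval, and $\tilde v\to ae_1+be_2$ in $C^1$ as $\rho\to0$. The relevant zeros of $a$ and $b$ are finite in number, simple and distinct, so their number and order persist. This proves 1).
\end{IEEEproof}

\section{The Rotation Group}

Let $M=\SO(3)$ carry the bi-invariant metric used for attitude dynamics in \cite{CG1}. Under the hat isomorphism $\R^3\cong\mathfrak{so}(3)$, left-invariant fields satisfy $\nabla_\xi\eta=\frac12\xi\times\eta$ and $\cR(\xi,\eta)\zeta=-\frac14(\xi\times\eta)\times\zeta$. Also $\cR_m=0$ for $m\ge1$. Write $q=R$, $v_j=R\hat\eta_j$ and $X_\alpha=R\hat\Omega_\alpha$. By Theorem~\ref{thm:geo}, the geodesics of $T^{(k)}\SO(3)$ are the solutions of $\dot R=R\hat\Omega_0$ and
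\begin{align*}
\dot\eta_\mu&=\Omega_\mu+\tfrac12\eta_\mu\times\Omega_0\\
&\quad+\sum_{i+j+\beta=\mu}\frac{ij}{4\mu(\mu-i)}(\eta_j\times\Omega_\beta)\times\eta_i,\\
\dot\Omega_\alpha&=\tfrac12\Omega_\alpha\times\Omega_0\\
&\quad+\sum_{\mu=\alpha+\beta+j\le k}\frac{jw_\mu}{4w_\alpha}\bigg(\frac{(\eta_j\times\Omega_\beta)\times\Omega_\mu}{\mu-\alpha}\\
&\hspace{9.5em}+\frac{(\Omega_\beta\times\Omega_\mu)\times\eta_j}{\mu-\beta}\bigg),
\end{align*}
where $i,j\ge1$ and $\beta\ge0$. All solutions exist for all time, and both parts of Theorem~\ref{thm:chaos} apply when $k\ge2$.

\begin{remark}
The weighted metrics on $T^{(2)}M$ are described in \cite{CG1} as mutually isometric. This fails on $\SO(3)$, which is why the weights have been kept throughout. For $k=2$, \eqref{eq:torsion} gives $\cT(X,W)_\mu=\cR(X_0,W_0)v_\mu$ when $X,W$ are horizontal, and
\[
\cT(X,W)_2=\tfrac12\cR(v,W_1)X_0-\cR(v,X_0)W_1
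\]
when $X,W$ have degrees $0,1$. Up to skew-symmetry, all other components vanish. Since $\SO(3)$ has constant curvature $1/4$, Theorem~\ref{thm:scal} yields
\[
\Scal=\frac32-\frac{w_1}{16}\Big(1+\frac{3w_2}{2w_1^2}\Big)\|v\|^2-\frac{w_2}{16}\|y\|^2 .
\]
At its maximum points, the Hessian of $\Scal$ has eigenvalues $0$, $-\frac18$ and $-\frac18\big(1+\frac{3w_2}{2w_1^2}\big)$. Hence $w_2/w_1^2$ is an isometry invariant.
\end{remark}

The entropy statement in Theorem~\ref{thm:chaos} concerns the reduced system, and it is compatible with Theorem~\ref{thm:global}. Along the corresponding geodesics of $T^{(2)}\SO(3)$, the reduced variables stay in a compact set, while the omitted variable $\langle y,Y\rangle$ is unbounded by \eqref{eq:virial}. For bases that are not locally symmetric, such as $\SO(3)$ with a general rigid body metric, only finite itineraries have been constructed here.

\begin{thebibliography}{99}

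\bibitem{Abramov} L. M. Abramov, On the entropy of a flow, Dokl. Akad. Nauk SSSR, 128, 1959, 873--875.

\bibitem{CG1} M. Camarinha and J. Goodman, A Generalized Sasaki Metric on the Second-Order Tangent Bundle, arXiv:2606.18905, 2026.

\bibitem{CG2} M. Camarinha and J. Goodman, Connection Towers and Sasaki Metrics on Higher-Order Tangent Bundles, arXiv:2606.25917, 2026.

\bibitem{CM} A. B. Cruzeiro and P. Malliavin, Renormalized differential geometry on path space: structural equation, curvature, J. Funct. Anal., 139, 1996, 119--181.

\bibitem{Dombrowski} P. Dombrowski, On the geometry of the tangent bundle, J. Reine Angew. Math., 210, 1962, 73--88.

\bibitem{Driver} B. K. Driver, A Cameron--Martin type quasi-invariance theorem for Brownian motion on a compact Riemannian manifold, J. Funct. Anal., 110, 1992, 272--376.

\bibitem{Kowalski} O. Kowalski, Curvature of the induced Riemannian metric on the tangent bundle of a Riemannian manifold, J. Reine Angew. Math., 250, 1971, 124--129.

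\bibitem{Kulpa} W. Kulpa, The Poincar\'e--Miranda theorem, Amer. Math. Monthly, 104, 1997, 545--550.

\bibitem{Lerman} L. M. Lerman, Hamiltonian systems with loops of a separatrix of a saddle-center, Selecta Math. Soviet., 10, 1991, 297--306.

\bibitem{LS} L. V. Lokutsievskiy and Yu. L. Sachkov, Liouville integrability of sub-Riemannian problems on Carnot groups of step 4 or greater, Sb. Math., 209(5), 2018, 672--713.

\bibitem{MWR} C. C. Martens, R. L. Waterland, and W. P. Reinhardt, Classical, semiclassical, and quantum mechanics of a globally chaotic system: integrability in the adiabatic approximation, J. Chem. Phys., 90, 1989, 2328--2337.

\bibitem{MSS} R. Montgomery, M. Shapiro, and A. Stolin, A nonintegrable sub-Riemannian geodesic flow on a Carnot group, J. Dynam. Control Systems, 3(4), 1997, 519--530.

\bibitem{Moser} J. Moser, Stable and Random Motions in Dynamical Systems, Princeton University Press, 1973.

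\bibitem{MT} E. Musso and F. Tricerri, Riemannian metrics on tangent bundles, Ann. Mat. Pura Appl., 150, 1988, 1--19.

\bibitem{Nagy} P. T. Nagy, Geodesics on the tangent sphere bundle of a Riemannian manifold, Geom. Dedicata, 7, 1978, 233--243.

\bibitem{NIST} F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark (eds.), NIST Handbook of Mathematical Functions, Cambridge University Press, 2010.

\bibitem{Sasaki58} S. Sasaki, On the differential geometry of tangent bundles of Riemannian manifolds, Tohoku Math. J., 10, 1958, 338--354.

\end{thebibliography}

\end{document}
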